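# Exact Service Rate Control for Jobs with Decaying Value Is Undecidable on a Time-Shared Markov Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs that lose value during service arise in wireless streaming, healthcare, and the handling of perishable goods. For a fixed batch of such jobs in a constant environment, Master and Bambos showed that the optimal service rate is non-decreasing in the backlog. We show that with arrivals and a time-shared Markov channel, the optimal policy can instead carry out an arbitrary computation. Our queue has one server, Bernoulli arrivals at any fixed rational rate below 1/2, a linear holding cost, and a constant completion reward. A job is ejected after three slots at the head of the line. In every second slot the controller may complete that job, at a cost set by an observed finite Markov chain that is independent of the queue. It is undecidable whether the optimal average cost is below a given rational number. It is also undecidable whether some optimal stationary policy is non-decreasing in the backlog at a given residual value and channel state. Both statements hold with four cost levels and a bounded number of channel states. When service costs at least the reward, as it does in our instances, a lifetime of one or two slots always admits a monotone optimal policy. The negative results concern exact answers, not approximation.

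## I. Introduction

Many servers work on jobs that deteriorate once work has begun. Food spoils after it leaves cold storage, and a laboratory sample degrades after it is opened. In wireless streaming, a packet that stays too long at the head of the line (HOL) is dropped so that the stream can move on [1]. In each case the controller must weigh the cost of effort against the loss of the job and the delay to the jobs behind it.

The wireless application has three further features. Packets keep arriving. The energy needed to deliver one varies with the channel, which is commonly modeled as a finite Markov chain. The medium is also shared, so a transmitter owns only some of the time slots.

The theory of service rate control looks for structure that makes such problems solvable. The typical conclusion is that the optimal rate increases with the backlog. This was proved for broad classes of single queues by Stidham and Weber [2] and by George and Harrison [3]. Kumar, Lewis and Topaloglu [4] proved it under Markov-modulated arrivals. Master and Bambos [5] proved it for a finite batch of jobs whose value decays during service. They also gave algebraic tests for monotonicity in the residual value, and they proposed arrivals as the next step.

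Negative results in queueing have mostly concerned networks. Optimal control of closed networks is EXP-complete [6], and stability of multiclass networks is undecidable [7]. The work closest to ours treats abstract Markov decision processes (MDPs). Balaji et al. [8] showed that finite-horizon MDPs are EXPTIME-complete. Piribauer and Baier [9] showed that threshold problems for one-counter MDPs are at least as hard as the Positivity problem for linear recurrences. Hardness of such general classes does not transfer to a particular queue, because the reductions are free to design the effect of every action and every move of the counter.

Here we study the queue of [5] with the three wireless features in simple forms. Arrivals are Bernoulli with rate $p<1/2$, the server owns every second slot, and the cost of service follows a finite Markov chain. The holding cost is linear, the reward is constant, the service probability is 0 or 1, and a job survives three slots at the HOL. For every rational $p\in(0,1/2)$ we prove the following.

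- No algorithm compares the optimal average cost with a given rational number.
- No algorithm decides whether some optimal stationary policy is non-decreasing in the backlog at a given residual value and channel state. In particular, no checkable algebraic condition characterizes this property.
- There is a channel with rational data for which the optimal cost is transcendental and no optimal stationary policy is eventually periodic in the backlog.

The notable feature of this model is how little can be designed. The controller has no influence on the channel, and the channel has no influence on the arrivals or on the success of service. The computation comes from the decay. Letting one job expire postpones the deadline of the next job, which puts a minus sign into the optimality equation. We use this sign to build a recurrent network in which the backlog plays the role of time.

Simulating machines by piecewise-linear networks with gapped digit encodings is due to Siegelmann and Sontag [10], and conditional updates of the kind we use appear in [8]. Turning a property of a sequence into a threshold question by weighting counter levels geometrically follows [9]. Two further problems must be solved here. Random arrivals mix different time steps of the computation, and this mixing must be removed exactly. Also, the average cost depends on the entire unknown computation, yet we must produce the threshold without running it.

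Sec. II defines the system and derives its optimality equation. Sec. III works through a small example. Sec. IV proves the main results. It also shows that lifetimes below three give monotone policies when service costs at least the reward. Sec. V lists open questions and Sec. VI concludes.

## II. System Model and Optimal Control

Time is divided into slots $t=1,2,\dots$. *Frame* $k$ consists of the *closed* slot $2k-1$ and the *open* slot $2k$. At the start of slot $t$, $a_t\in\{0,1\}$ jobs arrive, where the $a_t$ are IID with mean $p\in(0,1/2)$. The queue starts empty and is served in order of arrival. The backlog $b_t$ counts all jobs present in slot $t$, including a new arrival.

A job has value $V$ in its first slot at the HOL. If it is not completed, its value drops by one at the end of each slot, and it is ejected when the value reaches zero. After a departure, the next job reaches the HOL in the following slot. A job arriving to an empty queue reaches it at once. We take $V=3$ except in Theorem 4.

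The channel state $e_k$ in frame $k$ is an irreducible Markov chain on a finite set $\mathcal E$, independent of the arrivals. Its transition matrix is $P$ and its stationary distribution is $\nu$. In slot $2k$, if the queue is non-empty, the controller observes $e_k$ and chooses $s_{2k}\in\{0,1\}$. Choosing 1 completes the HOL job, costs $c(e_k)$, and earns the reward $r=1$. In all other slots $s_t=0$. We call $\kappa(e)=c(e)-r$ the *net price*.

A policy $\pi$ may be randomized and history-dependent. Its cost and the optimal cost are

$$
\mathcal J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\big[b_t+s_t\,\kappa(e_{\lceil t/2\rceil})\big],
\qquad
\mathcal J^*=\inf_\pi\mathcal J(\pi).
$$

A *stationary* policy is a function $\mu(b,v,e)\in\{0,1\}$ of the backlog $b\ge1$, the residual value and the channel state.

**Definition 1.** Let $Q$ be the tridiagonal matrix indexed by $b\ge1$ with

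$$
Q(b,b-1)=(1-p)^2,\quad Q(b,b)=2p(1-p),\quad Q(b,b+1)=p^2\qquad(b\ge2),
$$

and with $Q(1,1)=p(1-p)$ and $Q(1,2)=p^2$. Let $\theta=(\mathbf 1-Q\mathbf 1)/2$. Thus $\theta(1)=(1-p)/2$ and $\theta(b)=0$ for $b\ge2$. Let $q=p^2/(1-p)^2$, and define the row vector $\varphi$ by

$$
\varphi(1)=(1-q)p,\qquad \varphi(b)=(1-q)q^{b-1}\quad(b\ge2).
$$

Substitution shows that

$$
(\varphi Q)(b)=(\varphi Q^2)(b)=\varphi(b)\qquad\text{for } b\ge4. \tag{1}
$$

Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, entrywise for vectors and matrices. The optimality equation asks for functions $u_e,x_e$ of $b\ge1$ such that

$$
u_e=(\kappa(e)-1)\mathbf 1-\sum_{f\in\mathcal E}P(e,f)\,Qx_f,\qquad x_e=u_e^+ . \tag{2}
$$

Informally, $u_e(b)$ is the advantage of letting the HOL job expire. Equation (2) is a form of the familiar recursion for a maximum-weight independent set on a path. Every solution is bounded, since $0\le x_e\le(\kappa(e)-1)^+$.

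**Proposition 1.** *Suppose that $0\le\kappa\le2$ and that $(u,x)$ solves (2).*

*(a) The stationary policy $\mu^*$ that idles exactly when $v=2$ and $u_e(b)>0$ is optimal, and*

$$
\mathcal J^*=\frac{p^2}{1-2p}+\frac{3p}2+p\sum_e\nu(e)\kappa(e)-\frac12\sum_e\nu(e)\,\varphi x_e. \tag{3}
$$

*(b) Suppose that $P(\mathsf h,e)>0$ for some state $\mathsf h$ with $\kappa(\mathsf h)=0$. Then every optimal stationary policy has $\mu(b,2,e)=0$ when $u_e(b)>0$, and $\mu(b,2,e)=1$ when $u_e(b)<0$.*

*Proof.* We compare each policy with a *reference* queue that has the same arrivals and always serves. The reference queue never ejects a job. Let $\bar b_k$ be its backlog in slot $2k$. Call frame $k$ *busy* if $\bar b_k\ge1$, and call the job it then serves *job $k$*. Let $\eta_k=1$ if frame $k$ is busy and job $k$ has arrived by slot $2k-1$, and let $\eta_k=0$ otherwise. For $b,b'\ge1$,

$$
\Pr(\bar b_{k+1}=b',\ \eta_{k+1}=1\mid \bar b_k=b)=Q(b,b').
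$$

The process $(\bar b_k-1)^+$ is a reflected random walk with up probability $p^2$ and down probability $(1-p)^2$. It converges, together with its mean, to the law $(1-q)q^j$ on $j\ge0$, whose mean is $p^2/(1-2p)$. Hence the average cost of the reference queue is the sum of the first three terms of (3). Also $\Pr(\bar b_k=b,\ \eta_k=1)\to\varphi(b)$. For $b=1$ this follows from $p(1-p)+q(1-p)^2=p$.

Now fix any policy. For a busy frame $k$, let $2k+\delta_k$ be the last slot in which job $k$ is present. By induction over the jobs, job $k$ reaches the HOL no earlier than in the reference queue, and hence no earlier than slot $2k-1$. So $\delta_k\ge0$, with equality exactly when job $k$ is served in slot $2k$.

Let $d_k=1$ if frame $k$ is busy and $\delta_k=1$, and let $d_k=0$ otherwise. Since slot $2k+1$ is closed, $d_k=1$ means that job $k$ reaches the HOL in slot $2k-1$ and is not served in slot $2k$. Therefore $d_k$ is determined by the history $\mathcal F_k$ up to the end of slot $2k$, and

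$$
d_k\le\eta_k(1-d_{k-1}). \tag{4}
$$

Beyond its holding cost in the reference queue, job $k$ incurs by slot $2k+2$ a cost of at least

$$
\min(\delta_k,2)+\kappa(e_k)\mathbb I_{\{\delta_k=0\}}=\kappa(e_k)-d_k\big(\kappa(e_k)-1\big)+R_k, \tag{5}
$$

where $R_k=(2-\kappa(e_k))\mathbb I_{\{\delta_k\ge2\}}\ge0$. We have used $\kappa\ge0$ to discard the price of a late service.

Put $U_k=u_{e_k}(\bar b_k)$ and $X_k=\eta_k x_{e_k}(\bar b_k)$. In frames that are not busy, set $U_k=X_k=R_k=0$. By (2),

$$
d_k\big(\kappa(e_k)-1\big)=d_kU_k+\mathbb E[d_kX_{k+1}\mid\mathcal F_k].
$$

By (4) and $x=u^+$, the quantity $\Gamma_k=(1-d_{k-1})X_k-d_kU_k$ is non-negative. Sum (5) over busy frames and shift the index in $d_kX_{k+1}$. The expected cost of the first $T$ slots then exceeds that of the reference queue by at least

$$
-\sum_{k\le T/2}\mathbb E X_k+\sum_{k\le T/2}\mathbb E[\Gamma_k+R_k]-O(1). \tag{6}
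$$

The first sum does not depend on the policy. Since the channel is independent of the arrivals, this sum divided by $T$ tends to $\frac12\sum_e\nu(e)\varphi x_e$. So the right side of (3) is a lower bound on every policy.

Under $\mu^*$, induction gives $\delta_k\in\{0,1\}$. Indeed, all earlier jobs have left before slot $2k$, so the backlog in that slot is $\bar b_k$ and job $k$ is at the HOL. Its value is 2 if $\eta_k(1-d_{k-1})=1$. Otherwise its value is 3 and it is served. Hence $\Gamma_k=R_k=0$ and (6) is exact up to $O(1)$. This proves (a).

For (b), (6) shows that under an optimal policy the running average of $\mathbb E[\Gamma_k+R_k]$ tends to zero. In a busy frame with $e_k=\mathsf h$ and $\delta_k\ge1$, either $R_k=2$, or $d_k=1$ and $\Gamma_k\ge-U_k\ge1$. Such frames therefore have vanishing expected frequency.

Consider the event that $\bar b_k=b+1$, $e_k=\mathsf h$, $e_{k+1}=e$, and nothing arrives in frame $k+1$. It has positive frequency, and it still does when we also require $\delta_k=0$. The state in slot $2k+2$ is then $(b,2,e)$. If $\mu$ takes the wrong action there, then $\Gamma_{k+1}=|u_e(b)|>0$ with positive frequency, which contradicts optimality. ∎

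## III. Numerical Experiments

A small example, solved exactly, shows the effect of the minus sign in (2). Take $p=1/3$. Let the channel cycle through states $1\to2\to3\to4\to5\to1$, with net prices $3/2,\ 2,\ 2,\ 3/2,\ 0$. Then $x_5=0$, and (2) can be solved backwards around the cycle.

| | formula | $b=1$ | $b=2$ | $b=3$ | $b\ge4$ |
|---|---|---|---|---|---|
| $u_4$ | $\frac12\mathbf 1$ | 1/2 | 1/2 | 1/2 | 1/2 |
| $u_3$ | $\frac12\mathbf 1+\theta$ | 5/6 | 1/2 | 1/2 | 1/2 |
| $u_2$ | $\frac12\mathbf 1+\theta-Q\theta$ | 41/54 | 19/54 | 1/2 | 1/2 |
| $u_1$ | $\theta-Q\theta+Q^2\theta$ | 71/243 | −4/81 | 16/243 | 0 |

Apply Proposition 1(b) at residual value 2 in channel state 1. Every optimal stationary policy idles with one job present, serves with two, and idles with three. Monotonicity in the backlog therefore already fails with five channel states.

The example also shows the mechanism used below. The empty queue emits a signal $\theta$, and each step of the channel reverses its sign and carries it one level higher. The signal spreads as it travels, and we will have to suppress this spreading.

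## IV. Undecidability of the Optimal Cost and Policy

We first encode a machine in a rectified linear recursion whose weighted total activity is known in advance. We then build a channel for which (2) runs that recursion. Throughout, $p\in(0,1/2)$ is a fixed rational number.

**Definition 2.** A *clockwise machine* has a finite set of states and holds a non-empty binary word. In one step it removes the first bit. Depending on that bit and on its state, it then appends one or two bits and moves to a new state. Some states are *marked*. Given an initial state and word, let $m_n=1$ if the state after $n$ steps is marked, and let $m_n=0$ otherwise.

**Lemma 1** (Neary and Woods [11]). *For every deterministic single-tape Turing machine there is a clockwise machine with an absorbing state* halt*, together with a computable map from inputs to initial configurations, such that* halt *is reached exactly when the Turing machine halts.*

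These are the binary clockwise Turing machines of [11]. We let a halted machine keep rotating its word so that it runs forever.

Let $K\ge16$ be an integer and put $\rho=K^{-2}$. From now on, constants in $O(\cdot)$ can be computed from $p$ and the number of machine states. They do not depend on $K$, on $n$, or on the initial word. A sufficiently large $K$ can therefore be chosen effectively.

**Proposition 2.** *From a clockwise machine, an initial configuration and $K$, one can compute the following: a finite set $\mathcal I$ of nodes, which is independent of $K$ and of the word and contains nodes* guard *and* test*; a rational matrix $W$ with $|W_{ij}|\le13K$; rational vectors $y_0$ and $\psi$; and a rational number $\tau$. The sequence $y_{n+1}=(Wy_n)^+$ has these properties.*

*(a) For all $n$ and $i$, $0\le y_n(i)\le8K$ and $y_n(\mathrm{guard})=K$.*

*(b) We have $y_0(\mathrm{test})=0$ and $(Wy_n)(\mathrm{test})=2m_n-1$.*

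*(c) Every entry of $\psi$ is $1+O(1/K)$, and*

$$
\sum_{n\ge0}\rho^n\,\psi\cdot y_n=\tau+\rho\sum_{n\ge0}\rho^nm_n .
$$

*Proof.* Encode a word $\beta_1\cdots\beta_\ell$ by

$$
Y=\sum_{i=1}^{\ell}\beta_iK^{1-i},\qquad \omega=K^{1-\ell}.
$$

Encode a configuration by a vector $z\in\mathbb R^D$ with one block of five coordinates for each machine state. The block of the current state is $(1,Y,\omega,Y\omega,\omega^2)$, and the other blocks are zero. Let $z_n$ and $Y_n$ be the values after $n$ steps.

Suppose we apply the rule for bit $\beta$, whether or not $\beta$ is the true first bit. If the rule appends one bit $\alpha_1$, put $\alpha=\alpha_1$ and $\xi=1$. If it appends $\alpha_1\alpha_2$, put $\alpha=\alpha_1+\alpha_2/K$ and $\xi=1/K$. The new values are

$$
Y^{(\beta)}=K(Y-\beta)+\alpha\omega,\qquad \omega^{(\beta)}=\xi\omega .
$$

Each of the five new monomials is a linear combination of the five old ones. So the update is a linear map $A_\beta$ on $\mathbb R^D$, with entries at most $K$ in absolute value. Moreover,

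$$
g_\beta(z):=Y^2-\big(Y^{(\beta)}/K\big)^2=2Y\Big(\beta-\frac{\alpha\omega}K\Big)-\Big(\beta-\frac{\alpha\omega}K\Big)^2
$$

is a linear form in $z$, because $Y^2$ cancels. Its coefficients are at most 2 in absolute value.

Put $\Delta=g_1-g_0$. If the true first bit is $\beta_1$, then

$$
Y^{(\beta)}/K-(\beta_1-\beta)\in\Big[0,\ \frac1{K-1}+\frac2K\Big]\subset\Big[0,\frac14\Big].
$$

It follows that $\Delta(z_n)\le-1/2$ if $\beta_1=0$, and $1/2\le\Delta(z_n)\le2$ if $\beta_1=1$. It also follows that the coordinates of $A_\beta z_n$ are at most $5K/4$ in absolute value. Since the sign of $\Delta$ selects the true bit,

$$
g_0(z_n)+\Delta(z_n)^+=Y_n^2-\rho Y_{n+1}^2. \tag{7}
$$

The nodes are guard, test, and three nodes $L_j,G_j,H_j$ for each coordinate $j\le D$. Define the linear map $Z$ by $(Zy)_j=y(L_j)+y(G_j)-y(H_j)$. With $z=Zy$, define $W$ by

$$
\begin{aligned}
(Wy)(L_j)&=(A_0z)_j,\\
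(Wy)(G_j)&=3K\Delta(z)+\tfrac12\big((A_1-A_0)z\big)_j,\\
(Wy)(H_j)&=3K\Delta(z)-\tfrac12\big((A_1-A_0)z\big)_j .
\end{aligned}
$$

Let $(Wy)(\mathrm{guard})$ be $K$ times the sum of the first coordinates of all blocks of $z$. Let $(Wy)(\mathrm{test})$ be the sum of the first coordinates of the marked blocks minus the corresponding sum for the unmarked blocks. Then $|W_{ij}|\le13K$. Set $y_0(L_j)=(z_0)_j$ and $y_0(\mathrm{guard})=K$, and set the other entries of $y_0$ to zero.

We show by induction that $Zy_n=z_n$. Since $A_0z_n\ge0$, the nodes $L_j$ are not truncated. If the first bit is 0, the inputs of $G_j$ and $H_j$ are negative because $3K/2>5K/4$. Then $Zy_{n+1}=A_0z_n$. If the first bit is 1, both inputs are positive, and $Zy_{n+1}=A_0z_n+(A_1-A_0)z_n=A_1z_n$. In either case the result is $z_{n+1}$. Parts (a) and (b) follow.

For (c), let $S=\sum_n\rho^ny_n$. The nodes $L_j$ and guard are never truncated, so for each such node $i$,

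$$
S(i)-\rho\,(WS)(i)=y_0(i).
$$

Next, $y_{n+1}(G_j)+y_{n+1}(H_j)=6K\Delta(z_n)^+$. Multiply by $\rho^{n+1}$, sum over $n$, and use (7). The quadratic terms telescope, which gives

$$
S(G_j)+S(H_j)+\frac6K\,g_0(ZS)=\frac6K\,Y_0^2 .
$$

Finally, $S(\mathrm{test})=\rho\sum_n\rho^nm_n$.

Add all these identities. The left side is $\psi\cdot S$ for a rational vector $\psi$. Each node appears once with coefficient 1, and all other contributions are $O(1/K)$. The right side is a computable rational number $\tau$ plus $\rho\sum_n\rho^nm_n$. ∎

Part (c) is what lets us reach the average cost. The cost of the queue will depend on the activity of every node, and (c) provides positive weights under which everything except the marks sums to a known number.

We now define the channel. Put

$$
\varepsilon=\frac{p(1-p)}4,\quad \lambda=\frac{\rho}{q^2},\quad \chi_2=(1-p)^4,\quad \chi_3=6p(1-p)^5,\quad M=\frac{104\,|\mathcal I|\,K^2}{\chi_2}.
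$$

Counting paths gives $Q^2(b+2,b)=\chi_2$ for $b\ge1$, and $Q^3(b+2,b)=\chi_3$ for $b\ge2$.

**Definition 3.** The channel has the following states.

| state | net price $\kappa$ | next state |
|---|---|---|
| the *hub* $\mathsf h$ | $0$ | a cell, as chosen in Proposition 4 |
| the *origin* $\mathsf o$ | $3/2$ | $\mathsf h'$ |
| a *cell* $(i,l)$, for $i\in\mathcal I$ and $l\in\mathbb Z/3\mathbb Z$ | $1+\varepsilon/2$ | see below |
| a *relay* $f'$, for $f$ the hub, the origin or a cell | $3/2$ | $f$ |
| a *relay* $f''$, for $f$ a cell | $2$ | $f'$ |

From the cell $(i,l+1)$ the channel moves as follows.

| destination | probability |
|---|---|
| $(j,l)'$, for $j\in\mathcal I$ | $\lambda W_{ij}^+/\chi_2$ |
| $(j,l)''$, for $j\in\mathcal I$ | $\lambda W_{ij}^-/\chi_3$ |
| $(\mathrm{guard},l)$ and $(\mathrm{guard},l-1)$ | $\lambda M/(p^2K)$ each |
| $\mathsf o$ | $1/2$ |
| $\mathsf o'$, only if $l+1\equiv0$ | $\lambda y_0(i)/(\chi_2\theta(1))$ |
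| $\mathsf h'$ | the amount that makes the total probability of all relays equal to $\varepsilon$ |
| $\mathsf h$ | the remainder |

The probabilities in rows 1, 2, 3 and 5 are $O(1/K)$, so those in the last two rows are positive for large $K$. Relays that cannot be entered are discarded.

Step $n$ of the recursion will sit at backlog $2n+3$, in the cells with $l\equiv n \pmod 3$. The transitions to the guard cells remove the spreading seen in Sec. III.

**Proposition 3.** *For large $K$, and for any transition probabilities out of the hub, (2) has a solution with*

$$
x_{(i,l)}(b)=\begin{cases}\lambda^{n+1}y_n(i)&\text{if } b=2n+3 \text{ with } n\ge0,\ n\equiv l,\\ 0&\text{otherwise.}\end{cases} \tag{8}
$$

*In this solution, $u_f(1)<0$ for every cell $f$, and*

$$
u_{(i,n+1)}(2n+5)=\lambda^{n+2}(Wy_n)(i)\qquad(n\ge0). \tag{9}
$$

*Proof.* Define $x$ on the cells by (8), and on the other states by

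$$
x_{\mathsf h}=0,\qquad x_{\mathsf o}=\theta,\qquad x_{f'}=\tfrac12\mathbf 1-Qx_f,\qquad x_{f''}=\tfrac12\mathbf 1+\theta+Q^2x_f. \tag{10}
$$

Define $u$ by the first equation in (2). We must check that $x=u^+$.

Take $K$ large enough that $\lambda\le1/(16K)$. Then $0\le x_f\le1/2$ for the hub, the origin and the cells. At the hub, $u_{\mathsf h}\le-1$. At the origin, $u_{\mathsf o}=\frac12\mathbf 1-\frac12Q\mathbf 1=\theta$. At the relays, $u_{f'}=\frac12\mathbf 1-Qx_f=x_{f'}\ge0$ and $u_{f''}=\mathbf 1-Qx_{f'}=x_{f''}\ge0$. Only the cells remain.

Let $f=(i,l+1)$. Since the relays have total probability $\varepsilon$, substituting (10) into (2) gives

$$
u_f=\varepsilon\theta-\sum_gP(f,g)\,Qx_g+\sum_gP(f,g')\,Q^2x_g-\sum_gP(f,g'')\,(Q\theta+Q^3x_g),
$$

where $g$ ranges over states that are not relays. Inserting Definition 3 and (8), we obtain

$$
u_f=B+\sum_{n\ge0,\ n\equiv l}\lambda^{n+2}T_n .
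$$

Here the boundary term is

$$
B=\varepsilon\theta-\Big(\tfrac12+\sum_gP(f,g'')\Big)Q\theta+\mathbb I_{\{l+1\equiv0\}}\frac{\lambda y_0(i)}{\chi_2}\,Q^2(\cdot,1),
$$

and, with $\ell_n=2n+3$,

$$
\begin{aligned}
T_n(b)={}&\frac{(W^+y_n)(i)}{\chi_2}\,Q^2(b,\ell_n)-\frac{(W^-y_n)(i)}{\chi_3}\,Q^3(b,\ell_n)\\
&-\frac M{p^2}\,Q(b,\ell_n)-\mathbb I_{\{n\ge1\}}\frac M{\lambda p^2}\,Q(b,\ell_n-2).
\end{aligned}
$$

The function $T_n$ vanishes unless $|b-\ell_n|\le3$. Only its first term can be positive, and that term is at most $M$ by Proposition 2. Every non-zero entry of $Q$ is at least $p^2$. This gives the following cases.

- At $b=\ell_n+2$ the last two terms vanish, so $T_n(b)=(Wy_n)(i)$.
- At $b=\ell_n\pm3$ the first term vanishes, so $T_n(b)\le0$.
- For $|b-\ell_n|\le1$ the third term is at most $-M$, so $T_n(b)\le0$.
- At $b=\ell_n-2$ with $n\ge1$ the fourth term is at most $-M$, so $T_n(b)\le0$.
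- In the one remaining case, $n=0$ and $b=1$, we have $\lambda^2T_0(1)\le\lambda^2M=O(K^{-2})$.

The boundary term vanishes for $b\ge4$, and it satisfies

$$
\begin{aligned}
B(1)&\le-\varepsilon\,\theta(1)+O(1/K),\\
B(2)&\le-\tfrac12(1-p)^2\,\theta(1)+O(1/K),\\
B(3)&=\mathbb I_{\{l+1\equiv0\}}\,\lambda y_0(i).
\end{aligned}
$$

Hence $u_f(1)<0$ and $u_f(2)<0$ for large $K$.

The levels $\ell_n$ with $n\equiv l$ are six apart. So at $b=\ell_n+2$ only $T_n$ contributes. This gives (9), whose positive part is $\lambda^{n+2}y_{n+1}(i)$, as (8) requires. If $l+1\equiv0$, the first term of the sum is $T_2$, which vanishes at $b=3$. In that case $u_f(3)=\lambda y_0(i)$, again as (8) requires. At every other $b\ge3$ all contributions are non-positive. Thus $u_f^+=x_f$. ∎

It remains to choose the transitions out of the hub so that the average cost weights the nodes by $\psi$.

**Proposition 4.** *For large $K$ one can compute positive rational probabilities $P(\mathsf h,f)$ for the cells $f$, and rational numbers $\mathcal J_0$ and $\gamma>0$, such that the channel is irreducible and*

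$$
\mathcal J^*=\mathcal J_0-\gamma\sum_{n\ge0}\rho^nm_n .
$$

*Proof.* Define matrices indexed by cells by

$$
P_0(f,g)=P(f,g),\qquad P_1(f,g)=P(f,g'),\qquad P_2(f,g)=P(f,g'').
$$

Their entries are $O(1/K)$. Extend $\psi$ to a row vector on the cells by $\psi(i,l)=\psi(i)$, and put

$$
\tilde\nu=\psi\,(I-P_1)^{-1},\qquad \zeta=\psi-\tilde\nu\,(P_0+P_2).
$$

All entries of $\tilde\nu$ and $\zeta$ are $1+O(1/K)$, so they are positive for large $K$. Set $P(\mathsf h,f)=\zeta(f)/\sum_g\zeta(g)$. Every state leads to the hub and is reached from it, so the channel is irreducible.

Extend $\tilde\nu$ to all states. Put $\tilde\nu(\mathsf h)=\sum_g\zeta(g)$, and for each cell $g$ put

$$
\tilde\nu(g'')=(\tilde\nu P_2)(g),\qquad \tilde\nu(g')=\big(\tilde\nu(P_1+P_2)\big)(g).
$$

Give $\mathsf o'$, $\mathsf o$ and $\mathsf h'$, in this order, a mass equal to their inflow. The inflow to the cells is

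$$
\zeta+\tilde\nu(P_0+P_1+P_2)=\psi+\tilde\nu P_1=\tilde\nu .
$$

So the balance equations hold at every state other than the hub, and therefore at the hub as well. Thus $\nu=\tilde\nu/N$, where the total mass $N$ is rational.

We now evaluate $\sum_e\tilde\nu(e)\varphi x_e$ using (10). The terms that do not involve the cell functions $x_g$ add up to a computable rational number. The rest is

$$
\sum_{\text{cells }g}\Big[\tilde\nu(g)\,\varphi-\tilde\nu(g')\,\varphi Q+\tilde\nu(g'')\,\varphi Q^2\Big]x_g .
$$

The contribution of level $b=3$ depends on the recursion only through $y_0$, so it is also a computable rational number. At the levels $b=2n+3\ge5$, (1) shows that the bracket equals

$$
(\tilde\nu-\tilde\nu P_1)(g)\,\varphi(b)=\psi(g)\,\varphi(b).
$$

Also $\varphi(2n+3)\lambda^{n+1}=(1-q)\rho^{n+1}$. These levels therefore contribute

$$
(1-q)\rho\sum_{n\ge1}\rho^n\,\psi\cdot y_n=(1-q)\rho\Big(\tau-\psi\cdot y_0+\rho\sum_{n\ge0}\rho^nm_n\Big),
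$$

by Proposition 2(c). Substituting into (3) proves the claim, with $\gamma=(1-q)\rho^2/(2N)$. ∎

The next theorem collects what the construction achieves. The run of the machine can be read both from the optimal cost and from the optimal actions.

**Theorem 1.** *Let $V=3$ and let $p\in(0,1/2)$ be rational. From a clockwise machine and an initial configuration, one can compute an irreducible rational channel with net prices in*

$$
\{0,\ \ 1+p(1-p)/8,\ \ 3/2,\ \ 2\}, \tag{11}
$$

*together with states $e^*_0,e^*_1,e^*_2$, an integer $K\ge16$, and rational numbers $\mathcal J_0$ and $\gamma>0$, such that the following hold.*

*(a) The optimal cost is $\mathcal J^*=\mathcal J_0-\gamma\sum_{n\ge0}K^{-2n}m_n$.*

*(b) Every optimal stationary policy satisfies $\mu(1,2,e^*_l)=1$ for each $l$, and*

$$
\mu(2n+5,\,2,\,e^*_{n\bmod3})=1-m_n\qquad\text{for all } n\ge0 .
$$

*(c) If $m_n=0$ for all $n$, then some optimal stationary policy satisfies $\mu(b,2,e^*_l)=1$ for all $b$ and $l$.*

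*The number of channel states is at most a constant times the number of machine states.*

*Proof.* Use the channel of Definition 3 and Proposition 4, and let $e^*_l=(\mathrm{test},l+1)$. Part (a) is Proposition 4.

The hub has net price zero and leads to every cell, so Proposition 1(b) applies to $e^*_l$. By Propositions 2(b) and 3, we have $u_{e^*_l}(1)<0$ and $u_{e^*_{n\bmod3}}(2n+5)=\lambda^{n+2}(2m_n-1)$. This gives (b).

If all marks vanish, then $y_n(\mathrm{test})=0$ for all $n$. By (8), $u_{e^*_l}\le0$ everywhere, so the policy $\mu^*$ gives (c). The channel has at most $9|\mathcal I|+4$ states. ∎

**Theorem 2.** *Let $V=3$ and fix any rational $p\in(0,1/2)$. Given an irreducible rational channel, a rational number $g$ and a channel state $e$, each of the following questions is undecidable.*

1. *Is $\mathcal J^*<g$?*
2. *Is $\mathcal J^*\le g$?*
3. *Is there an optimal stationary policy for which $b\mapsto\mu(b,2,e)$ is non-decreasing?*

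*This remains true when the net prices are restricted to (11) and the number of channel states is bounded by a suitable absolute constant.*

*Proof.* Apply Lemma 1 to a fixed Turing machine whose halting problem is undecidable, and then apply Theorem 1. The number of channel states is bounded independently of the input.

First mark only the state *halt*. By Theorem 1(a), $\mathcal J^*<\mathcal J_0$ exactly when the machine halts. This settles question 1.

Keep the same marks. If the machine never halts, Theorem 1(c) gives an optimal policy for which $b\mapsto\mu(b,2,e^*_0)$ is constant. If it halts, then $m_n=1$ for all large $n$. By Theorem 1(b), every optimal stationary policy then serves at $(1,2,e^*_0)$ and idles at $(b,2,e^*_0)$ for some $b>1$. This settles question 3.

Finally, mark every state except *halt*. Then $\mathcal J^*\le\mathcal J_0-\gamma/(1-K^{-2})$ exactly when the machine never halts. This settles question 2. ∎

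A two-state machine is already enough to rule out threshold and periodic policies.

**Theorem 3.** *Let $V=3$. For every rational $p\in(0,1/2)$ there is an irreducible rational channel, with net prices in (11), for which $\mathcal J^*$ is transcendental and no optimal stationary policy is eventually periodic in the backlog.*

*Proof.* Let the machine append $00$ when it reads 0, and append $10$ when it reads 1. Its state is marked exactly when it has just read a 1. Start it unmarked, with the word $1$. After $2^k-1$ steps the word is a 1 followed by $2^k-1$ zeros. So $m_n=1$ exactly when $n$ is a power of 2.

For every integer $a\ge2$, the number $\sum_{k\ge0}a^{-2^k}$ is transcendental [12]. By Theorem 1(a), so is $\mathcal J^*$. By Theorem 1(b), along the progression $n\equiv1\pmod 3$ the action $\mu(2n+5,2,e^*_1)$ is zero exactly when $n$ is a power of 4. This sequence is not eventually periodic. ∎

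Finally, among systems with non-negative net prices, three slots is the shortest lifetime at which monotonicity can fail.

**Theorem 4.** *Suppose that $V\le2$ and $\kappa\ge0$. Then there is an optimal stationary policy for which $b\mapsto\mu(b,v,e)$ is non-decreasing for all $v$ and $e$.*

*Proof.* If $V=1$, every job leaves in its arrival slot, so never serving is optimal.

Let $V=2$. Starting from zero, iterate

$$
x_e\leftarrow\min\Big\{\kappa(e),\ 1+\sum_fP(e,f)\,Qx_f\Big\}.
$$

The iterates increase to a bounded fixed point $x$. The matrix $Q$ preserves the class of non-negative, non-decreasing functions, so each $x_e$ belongs to this class. Consider the policy that serves exactly when $v=2$ and $\kappa(e)\le1+\sum_fP(e,f)(Qx_f)(b)$. It is non-decreasing in $b$.

To show that it is optimal, define $\bar b_k$, $\eta_k$ and $\delta_k$ as in Proposition 1. Set $\delta_k=0$ in frames that are not busy, and set $x_e(0)=0$. By induction, under every policy job $k$ reaches the HOL in slot $2k-1$ or $2k$. Hence $\delta_k\in\{0,1\}$, and the backlog in slot $2k$ is $\bar b_k$. The indicator that job $k$ has value 2 in that slot is

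$$
F_k=\mathbb I_{\{\bar b_k\ge1,\ \eta_k=0\}}+\eta_k\delta_{k-1}.
$$

If $F_k=0$ then $\delta_k=0$, and if $F_k=1$ then $\delta_k=1-s_{2k}$. The cost of frame $k$ beyond the reference holding cost is $C_k=\delta_k+s_{2k}\kappa(e_k)$. The fixed point equation gives

$$
C_k+\mathbb E\big[\delta_k\eta_{k+1}x_{e_{k+1}}(\bar b_{k+1})\,\big|\,\mathcal F_k\big]\ \ge\ F_k\,x_{e_k}(\bar b_k),
$$

with equality for the stated policy. Take expectations and sum over $k$. The terms containing $\delta_k\eta_{k+1}$ telescope. What remains is a lower bound on $\sum_k\mathbb EC_k$ that, up to a bounded term, does not depend on the policy. The stated policy attains it. ∎

## V. Future Work

The construction uses both the closed slots and the modulated price. It does not address a server that is available in every slot. In particular, it does not contradict the monotonicity that [5] anticipates when only arrivals are added.

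Theorem 2 concerns monotonicity at a given residual value and channel state. We do not know whether one can decide if an optimal policy is monotone at all of them simultaneously. The bound on the number of channel states comes from a universal machine and is large, so the smallest undecidable case is also open. Channels with two states, or with IID prices, are natural places to look for an exact algorithm.

Our results place no limit on approximation. In the instances above, a mark at step $n$ changes the cost by only $\gamma K^{-2n}$. It would be useful to know how much the best monotone policy can lose on a general channel.

## VI. Conclusion

We have studied a single queue whose jobs decay at the head of the line, with Bernoulli arrivals, linear holding costs, and service in every second slot at a Markov-modulated price. With non-negative net prices and a lifetime of at most two slots, a monotone optimal policy exists. With a lifetime of three slots, the channel can be chosen so that the optimal actions at successive backlogs record the run of any machine. As a result, at every rational arrival rate in $(0,1/2)$, no algorithm compares the optimal average cost with a rational number, and none decides monotonicity in the backlog at a given residual value and channel state.
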